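# A SHORT PROOF OF THE ORACLE PROPERTY FOR NONCONCAVE PENALIZED M-ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Peng and Zhu (2011) stated an oracle property for nonconcave penalized M-estimators in fixed-design linear models with a convex loss and a diverging number of parameters. We give a short proof in which one variational inequality, applied twice, yields existence, sparsity and asymptotic normality. The only probabilistic tools are Chebyshev's inequality and the Lindeberg central limit theorem. We keep the original leverage condition, which forces the number of nonzero coefficients to be bounded. We dispense with the fourth moment, one design condition and the restriction $p_n^2/n\to0$. The printed theorem omits two requirements and is false without them: the nonzero coefficients must lie well inside the region where the penalty is smooth, and the penalty must keep its slope on a long enough interval at the origin. We supply both, at rates that examples show cannot be weakened.

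*Key words and phrases:* Convex loss, linear model, oracle property, SCAD, variable selection, variational inequality.

## 1. Introduction

Penalization makes it possible to select variables and estimate their coefficients in one step. The LASSO (Tibshirani (1996)) does so at the price of a bias. Fan and Li (2001) showed that nonconcave penalties such as SCAD can have the oracle property: the zero coefficients are estimated as zero, and the others as accurately as if the true submodel were known. Fan and Peng (2004) extended this to likelihoods with a diverging number $p_n$ of parameters.

With heavy-tailed errors it is natural to use a robust convex loss (Huber (1973)). The oracle property for such losses is Theorem 2 of Li, Peng and Zhu (2011), hereafter LPZ. Their proof has three stages. A consistent local minimizer is first located by comparing values of the objective on a sphere. Sparsity is then obtained from a uniform linearization of the $p_n$-dimensional score, following Bai and Wu (1994). Normality comes from a lemma of Mammen (1989) and a second-order expansion of the score function, whose differentiability is not among the hypotheses.

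Other proofs are available in neighboring settings. In fixed dimension, the standard short route is the convexity argument of Pollard (1991) and Hjort and Pollard (1993); see Wu and Liu (2009) for penalized quantile regression and Brunel (2025) for constrained M-estimation. For a nonconvex objective, that argument by itself controls only neighborhoods of radius $O(n^{-1/2})$. In high dimensions, Wang, Wu and Li (2012) and Fan, Fan and Barut (2014) treated the quantile loss, and Wang and Zhu (2018) treated a linearized penalty. Loh (2017) handled all nearby stationary points for differentiable losses, using restricted strong convexity and existing low-dimensional limit theorems. Several of these results allow $p_n>n$ under further assumptions, a case we do not consider.

Our proof needs no preliminary consistency theorem, no linearization in $p_n$ dimensions and no derivative of the score. A local minimizer satisfies an inequality in which the score is evaluated at a test point of our choice, rather than at the minimizer. We use two test points. Deleting the inactive coordinates of the minimizer gives sparsity. A grid point near the midpoint between the minimizer and its expected linear approximation shows that the two are close. This gives the rate, the limit law and existence together.

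The ingredients have a history. Evaluating a monotone operator at the test point, and locating that point through the sum of an argument and its image, are ideas of Minty (1962). Checking the inactive scores only on the true submodel is familiar from the primal-dual witness method (Wainwright (2009)) and from Fan, Fan and Barut (2014). Bracketing by monotonicity and summing over shells are classical in M-estimation; see Jurečková (1977) and Huber (1967). Our contribution is their combination into a short argument under the hypotheses of LPZ, together with a correction of the statement.

Section 2 gives the conditions and the theorem. Section 3 contains counterexamples, which the proof does not use, and Section 4 concludes. The complete proof is in the Appendix.

## 2. Nonconcave Penalized M-estimation

### 2.1. The model and the estimator

Let
$$
y_i=\mathbf x_i^T\beta_0+e_i,\qquad 1\le i\le n,
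$$
where the $\mathbf x_i\in\mathbb R^{p_n}$ are nonrandom and the $e_i$ are i.i.d. with a fixed distribution. The design and $\beta_0$ may depend on $n$. Write $\beta_0=(\beta_{I0}^T,\mathbf 0^T)^T$, where all $k_n\ge1$ entries of $\beta_{I0}$ are nonzero. Partition $\beta=(\beta_I^T,\beta_{II}^T)^T$ and $\mathbf x_i=(\mathbf x_{1i}^T,\mathbf x_{2i}^T)^T$ accordingly, and put $S_n=\sum_i\mathbf x_i\mathbf x_i^T$ and $S_{1n}=\sum_i\mathbf x_{1i}\mathbf x_{1i}^T$.

Given a loss $\rho$, a number $\lambda_n>0$ and a continuous penalty $p_{\lambda_n}$ on $[0,\infty)$, let
$$
Q_n(\beta)=\sum_{i=1}^n\rho(y_i-\mathbf x_i^T\beta)+n\sum_{j=1}^{p_n}p_{\lambda_n}(|\beta_j|). \tag{2.1}
$$
A *penalized M-estimator* is an estimator $\hat\beta_n$ that is a local minimizer of $Q_n$ with probability tending to 1. Global minimizers are included. It is *root-$(n/p_n)$ consistent* if $\|\hat\beta_n-\beta_0\|=O_P(\sqrt{p_n/n})$.

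The main example is the SCAD penalty, for which $p_\lambda(0)=0$ and $p'_\lambda(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$, with $a>2$.

### 2.2. Asymptotic properties

We number the conditions as in LPZ. A condition that mentions a derivative includes its existence.

**(C1)** $\rho$ is convex on $\mathbb R$, and $\psi(t)$ is a subgradient of $\rho$ at $t$ for every $t$.

**(C2)** $E\psi(e_1)=0$ and $E\psi^2(e_1)=\sigma^2\in(0,\infty)$. For some $\gamma>0$, as $t\to0$,
$$
E\psi(e_1+t)=\gamma t+o(|t|),\qquad E\{\psi(e_1+t)-\psi(e_1)\}^2\to0 .
$$

**(C3)** For constants $0<b\le B$ and large $n$, the eigenvalues of $S_n$ lie in $[bn,Bn]$.

**(C5)** For a constant $s$ and large $n$, $\max_i\mathbf x_{1i}^TS_{1n}^{-1}\mathbf x_{1i}\le s^2/n$.

**(C6)** $\liminf_{n\to\infty}\liminf_{\theta\to0+}p'_{\lambda_n}(\theta)/\lambda_n>0$.

**(C7)** $a_n=\max_{j\le k_n}|p'_{\lambda_n}(|\beta_{0j}|)|=O(n^{-1/2})$.

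**(C8)** $b_n=\max_{j\le k_n}|p''_{\lambda_n}(|\beta_{0j}|)|\to0$.

**(C9)** For constants $C,D>0$, $|p''_{\lambda_n}(\theta_1)-p''_{\lambda_n}(\theta_2)|\le D|\theta_1-\theta_2|$ whenever $\theta_1,\theta_2>C\lambda_n$.

Condition (C4) of LPZ, a bound of order $\sqrt{\log n}$ on linear forms in the $\mathbf x_i$, is not needed. The leverages in (C5) sum to $k_n$, so $k_n\le s^2$, both here and in LPZ. The dimension $p_n$ may diverge.

By (C6), there are a constant $c>0$ and finite numbers $\ell_n>0$ such that, for large $n$,
$$
p'_{\lambda_n}(\theta)\ge c\lambda_n\qquad\text{for }0<\theta\le\ell_n. \tag{2.2}
$$
Fix any such choice, and define the margin
$$
\mu_n=\min_{j\le k_n}|\beta_{0j}|-C\lambda_n .
$$
Finally, let
$$
\mathbf b_n=\big(p'_{\lambda_n}(|\beta_{0j}|)\operatorname{sgn}\beta_{0j}\big)_{j\le k_n},\qquad
\Sigma_{\lambda_n}=\operatorname{diag}\big(p''_{\lambda_n}(|\beta_{0j}|)\big)_{j\le k_n}.
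$$

**Theorem 1** (Oracle property). *Assume* (C1)–(C3), (C5)–(C9), $\lambda_n\to0$ *and* $\sqrt{n/p_n}\,\lambda_n\to\infty$.

(a) *If $\sqrt n\,\mu_n\to\infty$, there is a penalized M-estimator with $\|\hat\beta_n-\beta_0\|=O_P(n^{-1/2})$ that has properties* (i) *and* (ii) *below.*

(b) *If $\sqrt{n/p_n}\,\min(\mu_n,\ell_n)\to\infty$, every root-$(n/p_n)$ consistent penalized M-estimator has these properties.*

(i) (Sparsity) $P(\hat\beta_{II}=\mathbf 0)\to1$.

(ii) (Asymptotic normality) *For fixed $q$ and nonrandom $q\times k_n$ matrices $A_n$ with $A_nA_n^T\to G$,*
$$
A_nS_{1n}^{-1/2}\big\{(\gamma S_{1n}+n\Sigma_{\lambda_n})(\hat\beta_I-\beta_{I0})+n\mathbf b_n\big\}\xrightarrow{L}N(\mathbf 0,\sigma^2G). \tag{2.3}
$$

Formula (2.3) is (2.19) of LPZ multiplied out. Besides (C4), we have dropped their assumptions $E\psi^4(e_1)<\infty$ and $p_n^2/n\to0$. The conditions on $\lambda_n$ require only $p_n/n\to0$.

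The conditions on $\mu_n$ and $\ell_n$ are not printed in LPZ, but their proof relies on conditions of this kind. Their (A.12) uses (2.2) on intervals whose length is of order $\sqrt{p_n/n}$, and their (A.14) expands $p'_{\lambda_n}$ between the true and estimated coefficients. Section 3 shows that these conditions cannot be omitted.

Both requirements on $\mu_n$ follow from the assumption $\min_{j\le k_n}|\beta_{0j}|/\lambda_n\to\infty$ of Fan and Peng (2004). In particular, they are automatic when the nonzero coefficients stay away from zero. For SCAD we may take $\ell_n=\lambda_n$ and $C=a$, so both parts apply as soon as $\min_{j\le k_n}|\beta_{0j}|\ge(a+1)\lambda_n$. Then $\mathbf b_n$ and $\Sigma_{\lambda_n}$ vanish, and
$$
A_nS_{1n}^{1/2}(\hat\beta_I-\beta_{I0})\xrightarrow{L}N(\mathbf 0,\gamma^{-2}\sigma^2G).
$$

## 3. Examples

In all three examples $\lambda_n=n^{-1/4}$, $p_n=O(\log n)$, $\max_i\|\mathbf x_i\|^2=O(\log n)$ and $E\psi^4(e_1)<\infty$. Thus the assumptions of LPZ that we dropped are satisfied.

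**Example I** (The margin in part (a)). Let $\rho(t)=t^2/2$, $e_i\sim N(0,1)$, $k_n=1$, $p_n=\lfloor\log n\rfloor$ and $x_{ij}=\sqrt2\cos\{\pi j(i-1/2)/n\}$. Then $S_n=nI$ and, up to an additive constant,
$$
\frac{Q_n(\beta)}n=\sum_j\Big\{\tfrac12(\beta_j-\tilde\beta_j)^2+p_{\lambda_n}(|\beta_j|)\Big\},\qquad \tilde\beta_j=\beta_{0j}+\frac{Z_j}{\sqrt n}, \tag{3.1}
$$
with independent standard normal $Z_j$. Use SCAD, and let $\beta_{01}=a\lambda_n+h/\sqrt n$ for a fixed $h>0$. Then $a_n=b_n=0$, and every printed hypothesis of LPZ holds.

Since $a>2$, (3.1) is strictly convex and has exactly one local minimizer. On the event $\tilde\beta_1>2\lambda_n$, whose probability tends to 1, differentiation gives
$$
\sqrt n(\hat\beta_1-\beta_{01})=Z_1+\frac{\min(Z_1+h,0)}{a-2}.
$$
The right side has a fixed law with negative mean, so (ii) fails. Here $\sqrt n\mu_n=h$ is an arbitrarily large constant. Non-normal limits of this kind for SCAD were found by Pötscher and Leeb (2009).

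**Example II** (The conditions in part (b)). In (3.1), take $\beta_{01}=1$ and $p_{\lambda_n}(\theta)=\lambda_n\min(\theta,1/n)$. Conditions (C6)–(C9) hold. With probability tending to 1, all $|\tilde\beta_j|$ exceed $1/n$. Hence $\tilde\beta$ is a root-$(n/p_n)$ consistent penalized M-estimator with no zero coordinate.

To see that the rate in (b) is sharp for the class of penalties allowed, put $\alpha_n=\sqrt{p_n/n}$ and fix $h>0$. Multiply SCAD by a smooth function with values in $[0,1]$ that equals 1 outside an open interval $J$ and vanishes at its midpoint. Consider two choices, both satisfying (C6)–(C9):

- $\beta_{01}=1$, $J=(h\alpha_n,2h\alpha_n)$ and $j=2$, for which we may take $\ell_n=h\alpha_n$;
- $\beta_{01}=a\lambda_n+h\alpha_n$, $J=(a\lambda_n-\alpha_n,a\lambda_n)$ and $j=1$, for which $\mu_n=h\alpha_n$.

In each case the $j$th summand of (3.1) is $O_P(\alpha_n^2)$ at the midpoint of $J$, and at least $h\lambda_n\alpha_n$ at its endpoints. As $\lambda_n/\alpha_n\to\infty$, it has a local minimizer in $J$ with probability tending to 1. Substitute this point for the $j$th coordinate of the estimator in Theorem 1(a). The result is a root-$(n/p_n)$ consistent penalized M-estimator that violates (i) in the first case and (ii) in the second.

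**Example III** (The leverage condition). One might hope to allow $k_n\to\infty$ by relaxing the bound in (C5) to $s^2k_n/n$. The theorem then becomes false.

Take $n=kN$, with $N$ odd and $k=k_n=p_n=\lfloor\log N\rfloor$. Divide the observations into $k$ groups of size $N$. In group $j$, let $\mathbf x_i$ be $\sqrt k$ times the $j$th unit vector. Then $S_n=nI$ and every leverage is $k/n$. Use SCAD, $\rho(t)=|t|$ and $\beta_{0j}=1$. Let $e_i=H(V_i)$, where the $V_i$ are independent and uniform on $[-0.1,0.1]$, and
$$
H(v)=v+|v|\{\log(1/|v|)\}^{-1/4},\qquad H(0)=0 .
$$
This function is increasing and $H'(0)=1$, so (C2) holds.

A consistent local minimizer lies where the penalty is constant, and therefore minimizes the convex loss. Thus, with probability tending to 1, $\sqrt k(\hat\beta_j-1)=H(M_j)$ for all $j$, where $M_j$ is the median of the $V_i$ in group $j$. For $A_n=k^{-1/2}(1,\dots,1)$, the left side of (2.3) is $\gamma$ times
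$$
\sqrt{N/k}\sum_jM_j+\sqrt{N/k}\sum_j|M_j|\{\log(1/|M_j|)\}^{-1/4}.
$$
The $M_j$ are i.i.d. and centered with variance $O(1/N)$, and $\sqrt NM_j$ has a nondegenerate normal limit. So the first term is $O_P(1)$. Also, for some $c'>0$, at least $c'k$ of the $|M_j|$ exceed $N^{-1/2}$ with probability tending to 1. The second term is then at least $c'\sqrt k(\log N)^{-1/4}\to\infty$, and (ii) fails.

## 4. Concluding Remarks

The proof is short because the score is only evaluated on the true submodel. There, by (C5), all residuals differ from the errors by a uniformly small amount. The inactive covariates enter only through the lengths of their columns, and their number enters only through one union bound.

Theorem 1 concerns local minimizers near $\beta_0$. It covers a global minimizer when that minimizer is root-$(n/p_n)$ consistent, but does not assert that it is. By Example III, an extension to a diverging number of nonzero coefficients would need additional hypotheses.

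## Appendix

Throughout, $n$ is large. Dividing $\rho$, $\psi$ and $p_{\lambda_n}$ by $\gamma$ leaves the local minimizers unchanged and rescales both sides of (2.3) equally. We therefore assume $\gamma=1$.

Put $z_i=S_{1n}^{-1/2}\mathbf x_{1i}$. By (C5),
$$
\sum_iz_iz_i^T=I,\qquad \|z_i\|\le \frac{s}{\sqrt n},\qquad \sum_i\|z_i\|^2=k_n\le s^2. \tag{A.1}
$$
We identify $\beta$ with $(u,w)$, where $u=S_{1n}^{1/2}(\beta_I-\beta_{I0})$ and $w=\beta_{II}$. The residuals at $(u,\mathbf 0)$ are $e_i-z_i^Tu$.

Choose powers of two $R_n\to\infty$ with $R_n=o\{\sqrt n\min(\lambda_n,\mu_n)\}$. For part (b), choose them so that also $R_n/\sqrt{p_n}\to\infty$. The hypotheses permit these choices. Let
$$
K_n=\{(u,w):\|u\|\le R_n,\ \|w\|_\infty\le\ell_n\},
$$
and let $\mathcal M_n$ be the set of local minimizers of the restriction of $Q_n$ to $K_n$, including those on the boundary. On $K_n$,
$$
\max_i|z_i^Tu|\le\tau_n:=sR_n/\sqrt n=o(\lambda_n). \tag{A.2}
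$$

**Lemma 1.** *Let $\hat\beta\in\mathcal M_n$ and $\beta\in K_n$. Suppose that $\hat\beta_j\neq0$ and $p'_{\lambda_n}(|\hat\beta_j|)$ exists whenever $\beta_j\ne\hat\beta_j$. Then*
$$
\sum_i\psi(y_i-\mathbf x_i^T\beta)\,\mathbf x_i^T(\beta-\hat\beta)\le n\sum_{j:\,\beta_j\ne\hat\beta_j}p'_{\lambda_n}(|\hat\beta_j|)\operatorname{sgn}(\hat\beta_j)(\beta_j-\hat\beta_j). \tag{A.3}
$$

**Proof.** Let $L$ be the first sum in (2.1), and let $T$ be the left side of (A.3). For $0<t<1$, convexity and the subgradient inequality at $\beta$ give
$$
L\{\hat\beta+t(\beta-\hat\beta)\}-L(\hat\beta)\le t\{L(\beta)-L(\hat\beta)\}\le-tT .
$$
Since $K_n$ is convex, the corresponding increment of $Q_n$ is nonnegative for small $t$. The increment of the penalty term is therefore at least $tT$. Divide by $t$ and let $t\downarrow0$. ∎

**Lemma 2.** *With probability tending to 1, every $(\hat u,\hat w)\in\mathcal M_n$ has $\hat w=\mathbf 0$.*

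**Proof.** Let $U_j(u)=\sum_ix_{ij}\psi(e_i-z_i^Tu)$. Lemma 1 with the test point $(\hat u,\mathbf 0)$, together with (2.2), gives
$$
cn\lambda_n\|\hat w\|_1\le\|\hat w\|_1\max_j|U_j(\hat u)|. \tag{A.4}
$$
Since $\psi$ is nondecreasing, (A.2) shows that for all $\|u\|\le R_n$, $U_j(u)$ lies between the two sums
$$
U_j^\pm=\sum_ix_{ij}\,\psi(e_i\pm\tau_n\operatorname{sgn}x_{ij}).
$$
Each has independent terms. By (C3), $\sum_ix_{ij}^2\le Bn$ and $\sum_i|x_{ij}|\le\sqrt B\,n$. Hence (C2) gives, uniformly in $j$,
$$
EU_j^\pm=O(n\tau_n)=o(n\lambda_n),\qquad \operatorname{Var}U_j^\pm=O(n).
$$
By Chebyshev's inequality and a union bound,
$$
P\Big(\max_{j,\pm}|U_j^\pm|\ge cn\lambda_n\Big)=O\Big(\frac{p_n}{n\lambda_n^2}\Big)\to0 .
$$
Outside this event, (A.4) forces $\hat w=\mathbf 0$. ∎

For $\|u\|\le R_n$, define the active score and the penalty gradient by
$$
\Psi(u)=\sum_iz_i\psi(e_i-z_i^Tu),\qquad g(u)=nS_{1n}^{-1/2}\big(p'_{\lambda_n}(|\beta_j|)\operatorname{sgn}\beta_j\big)_{j\le k_n}.
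$$
The eigenvalues of $S_{1n}$ lie in $[bn,Bn]$, so $\|\beta_I-\beta_{I0}\|\le\delta_n:=R_n/\sqrt{bn}$. Here $\delta_n\to0$ and $\delta_n<\mu_n$. Each active $\beta_j$ therefore keeps its sign and satisfies $|\beta_j|>C\lambda_n$. So $g$ is well defined, and (C8), (C9) and the mean value theorem give
$$
\|g(u)-g(0)\|\le b^{-1}(b_n+D\delta_n)\|u\|=o(1)\|u\|. \tag{A.5}
$$
Put $\xi=\Psi(0)-g(0)$. Since $E\|\Psi(0)\|^2=\sigma^2k_n$ and $\|g(0)\|\le a_n\sqrt{nk_n/b}$, (A.1) and (C7) give $\xi=O_P(1)$.

**Lemma 3.** *Fix $0<\varepsilon\le1/24$. With probability tending to 1, every $(\hat u,\hat w)\in\mathcal M_n$ satisfies $\|\hat u-\xi\|\le24\varepsilon(1+\|\xi\|)$.*

**Proof.** Let
$$
\Delta(v)=\Psi(v)-\Psi(0)+v=\sum_iz_i\{\psi(e_i-z_i^Tv)-\psi(e_i)+z_i^Tv\}.
$$
By (C2), (A.1), (A.2) and independence, uniformly over nonrandom $v$ with $\|v\|\le R_n$,
$$
\|E\Delta(v)\|=o(1)\|v\|,\qquad E\|\Delta(v)-E\Delta(v)\|^2=o(1).
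$$
Let $\mathcal N$ be a subset of the closed unit ball of $\mathbb R^{k_n}$ that comes within $\varepsilon$ of each point of that ball. As $k_n\le s^2$, its size can be bounded independently of $n$. By Chebyshev's inequality, the event
$$
\|\Delta(v)\|\le\varepsilon r\quad\text{for all }r\in\{1,2,4,\dots,R_n\}\text{ and }v\in r\mathcal N \tag{A.6}
$$
fails with probability at most $o(1)\,|\mathcal N|\sum_r(\varepsilon r/2)^{-2}=o(1)$. We may thus assume (A.6), the conclusion of Lemma 2, and $\|\xi\|\le R_n$.

Take $(\hat u,\mathbf 0)\in\mathcal M_n$. Let $r$ be the least of $1,2,4,\dots,R_n$ with $r\ge\max(\|\hat u\|,\|\xi\|)$. Choose $v\in r\mathcal N$ such that
$$
v=\tfrac12(\xi+\hat u)+\zeta,\qquad\|\zeta\|\le\varepsilon r .
$$
Lemma 1 with the test point $(v,\mathbf 0)$ gives $\{\Psi(v)-g(\hat u)\}^T(v-\hat u)\le0$. By (A.5) and (A.6),
$$
\Psi(v)-g(\hat u)=\xi-v+\eta,\qquad\|\eta\|\le2\varepsilon r .
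$$
With $h=(\xi-\hat u)/2$, the inequality reads $(h-\zeta+\eta)^T(h+\zeta)\le0$. Hence
$$
\|h\|^2-\|\zeta\|^2\le\|\eta\|(\|h\|+\|\zeta\|),
$$
so $\|h\|\le\|\zeta\|+\|\eta\|\le3\varepsilon r$. By the minimality of $r$,
$$
\|\hat u-\xi\|\le6\varepsilon r\le12\varepsilon(1+\|\xi\|+\|\hat u-\xi\|).
$$
Since $12\varepsilon\le1/2$, the lemma follows. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, any estimator that belongs to $\mathcal M_n$ with probability tending to 1 satisfies (i) and
$$
\hat u=\Psi(0)-g(0)+o_P(1)=O_P(1). \tag{A.7}
$$
It also satisfies (ii). Indeed, $\|nS_{1n}^{-1/2}\Sigma_{\lambda_n}S_{1n}^{-1/2}\|\le b_n/b\to0$ and $\|A_n\|=O(1)$, so the left side of (2.3) equals
$$
A_n\big\{\hat u+nS_{1n}^{-1/2}\Sigma_{\lambda_n}S_{1n}^{-1/2}\hat u+g(0)\big\}=\sum_iA_nz_i\psi(e_i)+o_P(1).
$$
The sum has independent centered terms and covariance $\sigma^2A_nA_n^T\to\sigma^2G$. By (A.1), $\|A_nz_i\|\le\kappa/\sqrt n$ for a constant $\kappa$. Its Lindeberg sum at level $t>0$ is therefore at most
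$$
\kappa^2E\big[\psi^2(e_1)\mathbf 1\{|\psi(e_1)|>t\sqrt n/\kappa\}\big]\to0,
$$
and (2.3) follows.

For (a), take the lexicographically first minimizer of the continuous function $Q_n$ on the compact set $K_n$. It belongs to $\mathcal M_n$. By (i), (A.7) and $R_n\to\infty$, it lies in the interior of $K_n$ with probability tending to 1, and is then a local minimizer of $Q_n$ on $\mathbb R^{p_n}$. Its error is $O_P(n^{-1/2})$ by (i), (A.7) and (C3).

For (b), a root-$(n/p_n)$ consistent penalized M-estimator has $\|\hat u\|=O_P(\sqrt{p_n})=o_P(R_n)$ and $\|\hat w\|_\infty=O_P(\sqrt{p_n/n})=o_P(\ell_n)$. With probability tending to 1 it lies in $K_n$, and hence in $\mathcal M_n$. ∎
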